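\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setenumerate[1]{label=(\roman*), ref=(\roman*)}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{state}[thm]{Statement}
\newtheorem{remark}[thm]{Remark}

\title{Failure of Pontryagin's Maximum Principle for generic targets of a bipolar molecule in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The control of a planar bipolar molecule with least field energy motivated the $k$-symplectic Maximum Principle of Barbero-Li\~n\'an and Mu\~noz-Lecanda. We show that the Maximum Principle cannot be extended to this problem when the two fields depend on time only and the final time and state are prescribed. Let the molecule start from the ground state, or from any finite superposition of rotational levels, and refine the $L^2$ topology of the reachable set so that the minimal energy is continuous. For a residual set of targets, optimal fields exist and each of them visits every open subset of the plane during every time interval. Such a field is neither a normal nor an abnormal extremal on any interval, even if the Fourier coefficients of the momentum may grow factorially. Under a bound on the amplitude of the fields, the Principle on the whole time interval still fails for a residual set of low-energy targets. The proofs rest on a sharp lower bound for the energy needed to populate high rotational levels.
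\end{abstract}

\section{Introduction}

Barbero-Li\~n\'an and Mu\~noz-Lecanda in~\cite{BM} consider the optimal control of the equation
\begin{equation}\label{eq:mol}
i\frac{\partial\Psi}{\partial t}=-\frac{\partial^2\Psi}{\partial\theta^2}+u_1(t)\cos\theta\,\Psi+u_2(t)\sin\theta\,\Psi,
\qquad \theta\in\mathbb{T}=\mathbb{R}/2\pi\mathbb{Z},
\end{equation}
with cost function $\frac12(u_1^2+u_2^2)$. The unknown is the wave function of a rigid dipole turning in a plane, and $u_1,u_2$ are two orthogonal electric fields. The equation is approximately controllable~\cite{BCCS}, even in arbitrarily small time~\cite{BP}.

The Maximum Principle of~\cite{BM} is stated for explicit first-order systems, with locally constant controls and a cost that is invariant under the control vector fields. Multiplier equations are then derived for implicit systems and worked out for~\eqref{eq:mol}, while general costs and abnormal extremals are left open. The natural completion of that programme would be a theorem asserting that every optimal field for~\eqref{eq:mol} between two fixed states is an extremal, normal or abnormal.

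In this paper we show that this assertion is false. Fix any final time, and any initial state whose Fourier coefficients decay fast enough; the ground state and all finite superpositions of levels qualify. Call two reachable targets close when they are close in $L^2$ and their minimal energies are close. The reachable set is then a Baire space. We prove that for a residual set of targets \emph{every optimal field has the whole plane as its essential range on every time interval}, and therefore is not an extremal on any interval. Unbounded fields are not the cause of the failure. If the amplitude is bounded, then for a residual set of targets of low energy no optimal field is an extremal on the whole time interval.

Let us place these results in their historical context. The Maximum Principle~\cite{P} holds for ordinary differential equations with fixed end points. For sub-Riemannian and, more generally, control-affine problems with quadratic cost, bracket conditions even make the value function smooth on an open dense subset of the interior of the reachable set~\cite{Agr,BB}. In infinite dimension Egorov~\cite{Eg} found that the Principle can fail for a point target. Further linear examples are given in~\cite{Fat}, \cite[Chapter 4]{LY} and~\cite[Example 33]{Tr}. The usual remedy is a condition of finite codimension~\cite{LY,LLZ}.

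That remedy is not available for~\eqref{eq:mol}, whose end-point map is compact~\cite{BMS}. However, compactness only removes the standard proof. It does not say whether some multiplier exists, possibly abnormal or in a larger space, nor whether optimal fields are regular. To our knowledge, no optimal field for~\eqref{eq:mol} was previously known to violate the Principle.

The mechanism is the following. The high Fourier coefficients of a reachable state are factorially small, but an exact end condition prescribes them too. We determine the energy needed to give them a prescribed growth rate, and prove that it is \emph{added} to the energy needed for the rest of the state. A field that attains this bound must carry a fast circular oscillation of constant radius during the whole time. An oscillation of radius $\delta$ costs an amount of order $\delta^2$, so about $1/\delta$ of them can be superposed at small total cost. Together they take the field near any point of the plane.

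Some ingredients are known. Factorial decay in terms of the $L^1$ norm of the control appears in~\cite{BCC}. Our perturbation is a weak, piecewise version of the optical centrifuge~\cite{KWCI}. The use of Baire's theorem to produce oscillating controls goes back to Cellina~\cite{Cel}, and repeated differentiation of switching functions is standard in geometric control.

Section~\ref{Sec:Setting} sets up the problem. Section~\ref{Sec:Bound} proves the lower bound and its sharpness (Theorem~\ref{thm:bound} and Proposition~\ref{prop:circle}). Section~\ref{Sec:Extremals} derives constraints that all extremals satisfy, and Section~\ref{Sec:Example} produces optimal fields that violate them (Theorems~\ref{thm:free} and~\ref{thm:bounded}).

Throughout, $e_n=e^{in\theta}$, $D=-i\partial_\theta$, $\psi=\sum\psi_ne_n$, $\langle p,\psi\rangle=\sum\bar p_n\psi_n$ and $\|\psi\|^2=\langle\psi,\psi\rangle$. The Lebesgue norms of a function of time are written $\|\cdot\|_{L^q}$, and intervals have positive length.

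\section{Optimal control problem for a bipolar molecule with fixed end states}\label{Sec:Setting}

Fix $T>0$, $0<M\le\infty$ and the \textit{control set} $U=\{v\in\mathbb{R}^2:|v|\le M\}$. A \textit{field} is an element of $L^2(0,T;\mathbb{R}^2)$. It is \textit{admissible} if it takes values in $U$. We identify $(u_1,u_2)$ with $u=u_1-iu_2$, so that~\eqref{eq:mol} reads
\begin{equation}\label{eq:coef}
i\dot\Psi_n=n^2\Psi_n+\tfrac12\left(u\Psi_{n-1}+\bar u\Psi_{n+1}\right),\qquad n\in\mathbb{Z}.
\end{equation}
Equivalently, $\varphi(t)=e^{itD^2}\Psi(t)$ solves
\begin{equation}\label{eq:int}
i\dot\varphi=(uS_t^++\bar uS_t^-)\varphi,\qquad S^\pm_te_n=\tfrac12e^{i(1\pm2n)t}e_{n\pm1}.
\end{equation}
The propagator $\Phi_Q(u)$ of~\eqref{eq:int} across an interval $Q$ is unitary and is the sum of its Dyson series. Note that $|\varphi_n|=|\Psi_n|$.

The initial state $\Psi(0)=\phi$ is fixed, and in the whole paper it satisfies the following condition.

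\medskip
\textbf{Assumption 1.} $\|\phi\|=1$ and $(|n|!\,|\phi_n|)^{1/|n|}\to0$ as $|n|\to\infty$.
\medskip

This holds for every normalized trigonometric polynomial. By Proposition~\ref{prop:decay} below, it also holds for every state that can be prepared from one with finite energy. We write $E(u)=\Psi(T)$ and $J(u)=\frac12\|u\|_{L^2}^2$.

\begin{state}[\textbf{Minimum energy problem}]
Given a target $\psi$, find an admissible field $u$ such that
\begin{enumerate}
\item $E(u)=\psi$;
\item $J(u)\le J(v)$ for every admissible field $v$ with $E(v)=\psi$.
\end{enumerate}
\end{state}

Such a field is called \textit{optimal for $\psi$}. Let $\mathcal R$ be the set of targets reached by admissible fields. Let $V(\psi)$ be the infimum of $J$ over the admissible fields that reach $\psi$, with $V=+\infty$ outside $\mathcal R$. We give $\mathcal R$ the distance
\[
d(\psi,\psi')=\|\psi-\psi'\|+|V(\psi)-V(\psi')|.
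\]

A \textit{generalized solution} on an interval $I$ is a sequence $p=(p_n)$ of absolutely continuous functions that solves~\eqref{eq:coef} and satisfies, for some $A\ge1$,
\begin{equation}\label{eq:growth}
|p_n(t)|\le A^{|n|+1}|n|!\qquad\text{for all } n\in\mathbb{Z},\ t\in I.
\end{equation}

\begin{prop}\label{prop:unique}
A generalized solution that vanishes at some $t_0\in I$ vanishes on $I$.
\end{prop}

\begin{proof}
Iterating Duhamel's formula $m$ times gives
\[
|p_n(t)|\le\frac1{m!}\Big|\int_{t_0}^t|u|\Big|^mA^{|n|+m+1}(|n|+m)!.
\]
This tends to zero as $m\to\infty$ if $A\big|\int_{t_0}^t|u|\big|<1$. Finitely many such steps cover $I$.
\end{proof}

The first item below is the compactness property of Ball, Marsden and Slemrod~\cite{BMS}.

\begin{prop}\label{prop:basic}
\begin{enumerate}
\item If $u_j\rightharpoonup u$ weakly in $L^2$, then $\|E(u_j)-E(u)\|\to0$.
\item Every $\psi\in\mathcal R$ has an optimal field, and $V$ is lower semicontinuous on $L^2(\mathbb{T})$.
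\item If $d(\psi^j,\psi)\to0$ and $u_j$ is optimal for $\psi^j$, then a subsequence of $u_j$ converges strongly in $L^2$ to an optimal field for $\psi$.
\item $(\mathcal R,d)$ is a Baire space.
\end{enumerate}
\end{prop}

\begin{proof}
(i) By~\eqref{eq:coef}, each Fourier coefficient of the trajectories is bounded in $H^1(0,T)$. Hence any subsequence has a further subsequence along which each coefficient converges uniformly. The limit is a bounded solution of~\eqref{eq:coef}, so it is the trajectory of $u$ by Proposition~\ref{prop:unique}. Thus $E(u_j)\rightharpoonup E(u)$, and all these vectors have norm one.

Item (ii) follows from (i), since the admissible fields form a weakly closed set. In (iii), a weak limit $u$ reaches $\psi$ and satisfies $V(\psi)\le J(u)\le\lim J(u_j)=V(\psi)$. So $u$ is optimal and the norms converge.

(iv) The epigraph $G$ of $V$ is closed in $L^2(\mathbb{T})\times\mathbb{R}$. The space $(\mathcal R,d)$ is homeomorphic to the graph of $V$, which is the $G_\delta$ set $G\setminus\bigcup_{m\ge1}(G+(0,1/m))$. Hence it is completely metrizable.
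\end{proof}

\section{A sharp lower bound for the energy spent on high rotational levels}\label{Sec:Bound}

For $R\ge1$ we measure the high levels of a state by
\[
\|\psi\|_R^2=\sum_n(2R)^{2n}|\psi_n|^2,\qquad \kappa_R(\psi)=\frac1R\log\|\psi\|_R.
\]
Assumption 1 gives $\|\phi\|_R\le C_\epsilon e^{\epsilon R}$ for every $\epsilon>0$, and any nonzero coefficient bounds $\|\phi\|_R$ below by a multiple of a power of $R$. Therefore $\log\|\phi\|_R=o(R)$.

An \textit{$R$-weight} is a positive sequence $W$ with $1\le W_{n+1}/W_n\le2R$. It defines the norm $\|\psi\|_W^2=\sum W_n^2|\psi_n|^2$, for which $\|S_t^+\|_W\le R$ and $\|S_t^-\|_W\le1$. The Dyson series converges in this norm too, and
\begin{equation}\label{eq:crude}
\|\Phi_Q(u)\|_W\le\exp\Big((R+1)\int_Q|u|\Big).
\end{equation}
To improve on~\eqref{eq:crude} we use the weighted shifts
\[
X_Q(f)=-i\int_Qf(t)S_t^+\,dt,\qquad X_Q(f)e_n=-\frac i2\Big(\int_Qf(t)e^{i(2n+1)t}dt\Big)e_{n+1}.
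\]

\begin{prop}\label{prop:short}
Let $W$ be an $R$-weight and let $Q$ have length $h$. If $R\int_Q(|f|+|g|)\le\mu$, then
\[
\big\|\Phi_Q(f+g)-e^{X_Q(f)}e^{X_Q(g)}\big\|_W\le\mu^2e^\mu h+e^\mu(e^{\mu/R}-1).
\]
\end{prop}

\begin{proof}
The terms of the Dyson series that contain a factor $S^-$ have total norm at most $e^{\mu+\mu/R}-e^\mu$. The remaining term of degree $m$ is
\[
\frac{(-i)^m}{m!}\int_{Q^m}\prod_{l=1}^m(f+g)(t_l)\;S^+_{t_1}\cdots S^+_{t_m}\,dt_1\cdots dt_m,
\]
with the operators put in chronological order. Since $S_t^+S_s^+=e^{2i(t-s)}S_s^+S_t^+$, any reordering multiplies their product by a scalar $e^{i\vartheta}$ with $|\vartheta|\le m(m-1)h$.

Expand $\prod(f+g)(t_l)$. In each summand put the operators that carry $f$ on the left and those that carry $g$ on the right, each group in the order of the indices. The result is the term of degree $m$ of $e^{X_Q(f)}e^{X_Q(g)}$. The total error is at most $\sum_m m(m-1)h\mu^m/m!=\mu^2e^\mu h$.
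\end{proof}

The following notation depends on $\eta\in(0,\frac12)$ and $R\ge1/\eta$. The symbol $o(1)$ refers to $R\to\infty$ with $\eta$ fixed, and $\omega(\eta)=\eta\log(1/\eta)$.

Divide $[0,T]$ into $N=\lceil\eta^2RT\rceil$ equal \textit{cells} $Q$ of length $h$. Then $Rh\le\eta^{-2}$ and $Rh\to\eta^{-2}$. Let $\Lambda$ be the $R$-weight with $\Lambda_0=1$ and
\[
\Lambda_{n+1}/\Lambda_n=2\eta R\quad\text{if } n<\eta R,\qquad \Lambda_{n+1}/\Lambda_n=2R\quad\text{if } n\ge\eta R.
\]
Comparing the weights separately for $n\le0$ and $n>0$, we obtain
\begin{equation}\label{eq:compare}
\eta^{\eta R+1}\|\psi\|_R\le\|\psi\|_\Lambda\le\|\psi\|_R+\|\psi\|.
\end{equation}
Finally, put
\[
\gamma_Q(f)=\max_{\xi\ge\eta R}\Big|\int_Qf(t)e^{i\xi t}dt\Big|,\qquad \Gamma(f)=\sum_Q\gamma_Q(f).
\]
The maximum exists by the Riemann--Lebesgue lemma. The functional $\Gamma$ is subadditive and $\Gamma(f)\le\sqrt T\|f\|_{L^2}$. If $f_Q$ is the mean of $f$ on $Q$, then
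\begin{equation}\label{eq:X}
\|X_Q(f)\|_\Lambda\le\eta R\int_Q|f|+R\gamma_Q(f),\qquad
\gamma_Q(f)\le\int_Q|f-f_Q|+\frac{2|f_Q|}{\eta R}.
\end{equation}
For a fixed $f$ we have $\sum_Q\int_Q|f-f_Q|=o(1)$, and hence
\begin{equation}\label{eq:fixed}
\Gamma(f)\le2\eta\|f\|_{L^1}+o(1).
\end{equation}

\begin{prop}\label{prop:upper}
Let $u_j=u+g_j$, where $u$ is a fixed field and $g_j$ is bounded in $L^2$, and let $R=R_j\to\infty$. There is $C$ such that, for every $\eta\in(0,\frac12)$,
\[
\kappa_{R_j}(E(u_j))\le\Gamma(g_j)+C\omega(\eta)+o(1).
\]
\end{prop}

\begin{proof}
On a cell with $\int_Q|u_j|\le h/\eta$, Proposition~\ref{prop:short} with $\mu=\eta^{-3}$ gives
\[
\log\|\Phi_Q(u_j)\|_\Lambda\le\|X_Q(u_j)\|_\Lambda+C_\eta/R.
\]
On any other cell we use~\eqref{eq:crude} together with
\[
\int_Q|u_j|\le\frac\eta h\Big(\int_Q|u_j|\Big)^2\le\eta\int_Q|u_j|^2.
\]
Adding over the cells and using~\eqref{eq:X}, we find
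\[
\frac1R\log\|E(u_j)\|_\Lambda\le\frac1R\log\|\phi\|_\Lambda+\eta\|u_j\|_{L^1}+\Gamma(u)+\Gamma(g_j)+\eta\|u_j\|_{L^2}^2+o(1).
\]
The result follows from~\eqref{eq:compare}, \eqref{eq:fixed} and $\log\|\phi\|_R=o(R)$.
\end{proof}

\begin{prop}\label{prop:decay}
For every field $u$ and every $\epsilon>0$ there is $C$ such that $|\Psi_n(t)|\le C\epsilon^{|n|}/|n|!$ for all $n\in\mathbb{Z}$ and $t\in[0,T]$.
\end{prop}

\begin{proof}
Let $R_j\to\infty$ and $t_j\to t_*$. The fields $u1_{[0,t_j]}$ converge strongly to $u1_{[0,t_*]}$, so Proposition~\ref{prop:upper} gives $\limsup\kappa_{R_j}(\Psi(t_j))\le0$. By compactness of $[0,T]$, for all large $R$ and all $t$ we have $|\Psi_n(t)|\le(2R)^{-n}e^{\epsilon R}$. For large positive $n$, the choice $R=n/\epsilon$ gives $n!\,|\Psi_n(t)|\le(e\epsilon/2)^n$. Negative $n$ are handled by the symmetry $\theta\mapsto-\theta$, $u\mapsto\bar u$. Since $\epsilon$ is arbitrary, the result follows.
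\end{proof}

\begin{thm}[Energy of the high levels]\label{thm:bound}
Let $\phi$ satisfy Assumption 1. Let $\psi^j,\psi\in\mathcal R$ with $\|\psi^j-\psi\|\to0$, and let $R_j\to\infty$. If $\liminf\kappa_{R_j}(\psi^j)\ge\kappa>0$, then
\begin{equation}\label{eq:bound}
\liminf_{j\to\infty}V(\psi^j)\ge V(\psi)+\frac{\kappa^2}{2T}.
\end{equation}
\end{thm}

\begin{proof}
We may assume that $V(\psi^j)$ has a finite limit and that optimal fields $v_j$ for $\psi^j$ converge weakly to some $v$. Then $E(v)=\psi$, so $J(v)\ge V(\psi)$. With $g_j=v_j-v$, weak convergence gives
\begin{equation}\label{eq:pyth}
V(\psi^j)=J(v)+\tfrac12\|g_j\|_{L^2}^2+o(1).
\end{equation}
Letting $\eta\to0$ in Proposition~\ref{prop:upper}, we obtain $\liminf\sqrt T\|g_j\|_{L^2}\ge\kappa$.
\end{proof}

Estimate~\eqref{eq:crude} and semicontinuity would only give the larger of the two terms in~\eqref{eq:bound}. We need their sum, with the exact constant.

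\subsection{Elementary perturbations of a field and the case of equality}

An \textbf{elementary perturbation of radius $\delta$} on a cell is a function $\tau(t)=\delta e^{i\alpha-i\xi t}$. We call $\xi$ its frequency. The next result chooses $\alpha$ and $\xi$ from the current state, so that the state grows at almost the largest possible rate.

\begin{prop}\label{prop:step}
Fix $\delta>0$, let $\eta$ be small in terms of $\delta$, and let $R$ be large in terms of both. Let $n_0\ge-R/\eta$, and let $W$ be an $R$-weight with $W_{n+1}=2RW_n$ for $n\ge n_0$. Suppose that $0<\|\chi\|_W<\infty$ and that the projection of $\chi$ on the levels in $[n_0,R/\eta]$ has $W$-norm at least $\frac12\|\chi\|_W$. Then on any cell $Q$ there is an elementary perturbation $\tau$ of radius $\delta$ and frequency at least $2n_0+1$ such that
\[
\|e^{X_Q(\tau)}\chi\|_W\ge\exp(\delta\eta^{-2}-\eta^{-1})\,\|\chi\|_W.
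\]
\end{prop}

\begin{proof}
Split $[n_0,R/\eta]$ into at most $4\eta^{-4}$ blocks of length at most $\eta^3R$. The projection $\chi'$ of $\chi$ on one of them satisfies $\|\chi'\|_W\ge\frac14\eta^2\|\chi\|_W$. Choose an integer $n$ in this block and put $X=X_Q(\delta e^{-i(2n+1)t})$. If $l\ge n_0$ and $|l-n|\le2\eta^3R$, then
\[
\frac{\|Xe_l\|_W}{\|e_l\|_W}=\delta R\int_{-h/2}^{h/2}\cos(2(l-n)t)\,dt\ge\delta Rh\cos2\eta=:x.
\]
For large $R$ we have $\delta\eta^{-2}-3\delta\le x\le\delta\eta^{-2}$, and $m=\lfloor x\rfloor$ satisfies $1\le m\le\eta^3R$. The vectors $X^me_l$ are mutually orthogonal, so $\|X^m\chi\|_W\ge x^m\|\chi'\|_W$.

Now $X^m\chi/m!$ is the $m$th Fourier coefficient of the function $\alpha\mapsto\exp(e^{i\alpha}X)\chi$. Using $m!\le m^{m+1/2}e^{1-m}$, we find $\alpha$ such that
\[
\|\exp(e^{i\alpha}X)\chi\|_W\ge\frac{\eta^2}4\,\frac{x^m}{m!}\,\|\chi\|_W\ge\frac{\eta^3}{4\sqrt\delta}\,e^{\delta\eta^{-2}-3\delta-2}\,\|\chi\|_W.
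\]
For small $\eta$ this implies the claim.
\end{proof}

\begin{prop}\label{prop:chirp}
Let $u$ be admissible, let $\delta>0$ satisfy $2\delta\le M$, and put $b=8J(u)/M^2$, with $b=0$ if $M=\infty$. There are admissible fields $u_j\rightharpoonup u$ and $R_j\to\infty$ such that
\[
\limsup\|u_j-u\|_{L^2}^2\le\delta^2T,\qquad\liminf\kappa_{R_j}(E(u_j))\ge\delta(T-b).
\]
\end{prop}

\begin{proof}
Let $f$ be a Lipschitz admissible field that vanishes on some interval $[0,s]$, $0<s<T$. Constants $C$ depend only on $f,\delta,T$. We take $\eta$ small in terms of these data and $s$, and then $R$ large.

Call a cell \textit{active} if $|f|\le M/2$ on it. By uniform continuity and Chebyshev's inequality, the other cells have total length at most $8J(f)/M^2+o(1)$. We define $\tau$ from left to right. It is zero on inactive cells, and an elementary perturbation of radius $\delta$ on active ones. Let $\varphi$ be the solution of~\eqref{eq:int} for the field $f+\tau$.

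Whatever perturbations are chosen, $f+\tau$ is admissible and $\|f+\tau\|_{L^1}\le C$. By~\eqref{eq:crude},
\[
\|\varphi(t)\|_{2R}\le e^{CR},\qquad\|\varphi(t)\|_{\eta R}\le e^{C\eta R}.
\]
This has two consequences at every time $t$:
\begin{itemize}
\item[(a)] the levels $|n|>R/\eta$ contribute at most $2^{-R/\eta}(e^{CR}+1)\le e^{-R}$ to $\|\varphi(t)\|_R$;
\item[(b)] the levels outside $[\eta R,R/\eta]$ contribute at most $e^{C\eta R}+e^{-R}$ to $\|\varphi(t)\|_\Lambda$.
\end{itemize}
Moreover, Proposition~\ref{prop:short} applies on every cell with $\mu=(\|f\|_{L^\infty}+\delta)\eta^{-2}$. Its error is at most $C_\eta/R$, so for large $R$ it costs at most a factor $2$ in each of the lower bounds below.

\textit{Cells contained in $[0,s]$.} These are active, and $f=0$ on them. We use Proposition~\ref{prop:step} with $W_n=(2R)^n$, $n_0=-R/\eta$, and $\chi$ the value of $\varphi$ at the start of the cell. By (a), its hypothesis holds as long as $\|\chi\|_R\ge\|\phi\|_R=e^{o(R)}$. Each step raises $\log\|\varphi\|_R$ by at least $\delta\eta^{-2}-C/\eta>0$, so the hypothesis persists.

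\textit{Remaining cells.} We pass to the weight $\Lambda$ and take $n_0=\eta R$. By~\eqref{eq:compare}, the change of weight lowers the logarithm of the norm by at most $R\omega(\eta)+o(R)$. By~\eqref{eq:X} we have $\|X_Q(f)\|_\Lambda\le C/\eta$, so $e^{X_Q(f)}$ shrinks no vector by more than a factor $e^{C/\eta}$. Hence an inactive cell lowers $\log\|\varphi\|_\Lambda$ by at most $C/\eta$. An active cell raises it by at least $\delta\eta^{-2}-C/\eta$, provided that Proposition~\ref{prop:step} applies. By (b), it does apply whenever $\|\varphi\|_\Lambda\ge e^{\delta sR/2}$ at the start of the cell.

Let $\ell(t)$ be the total length of the active cells before $t$. Since $\delta\eta^{-2}\ge\delta Rh$ and $N/\eta\le\eta RT+1/\eta$, induction over the remaining cells gives, at their end points,
\[
\frac1R\log\|\varphi(t)\|_\Lambda\ge\delta\ell(t)-C\omega(\eta)-o(1).
\]
Here $\ell(t)\ge s-h$, so the right-hand side exceeds $\delta s/2$ and the induction continues up to $T$. By~\eqref{eq:compare},
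\[
\kappa_R(E(f+\tau))\ge\delta\big(T-8J(f)/M^2\big)-C\omega(\eta)-o(1).
\]
On the remaining cells all frequencies exceed $\eta R$. Therefore, for every $t$,
\[
\Big|\int_0^t\tau\Big|\le\delta s+\frac{2\delta N}{\eta R}=\delta s+2\delta\eta T+o(1).
\]

To finish, choose fields $f_j$ as above with $f_j\to u$ in $L^2$ and $s_j\to0$. Then choose $\eta_j$ small enough and $R_j$ large enough for all the errors to tend to zero. The functions $\tau_j$ are bounded by $\delta$ and their primitives tend to zero, so $\tau_j\rightharpoonup0$. Take $u_j=f_j+\tau_j$.
\end{proof}

The fields just constructed need not be optimal. We now show that the optimal fields for the same targets are forced to oscillate in a similar way. For a function $F$ on $[0,T]\times\mathbb{C}$, write
\[
F_\delta(t,z)=\frac1{2\pi}\int_0^{2\pi}F(t,z+\delta e^{i\alpha})\,d\alpha.
\]

\begin{prop}\label{prop:circle}
Let $\psi\in\mathcal R$, let $\delta>0$ satisfy $2\delta\le M$, and put $b=8V(\psi)/M^2$. There are $\psi^j\in\mathcal R$ and $R_j\to\infty$ with
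\[
\|\psi^j-\psi\|\to0,\qquad\limsup d(\psi^j,\psi)\le\tfrac12\delta^2T,\qquad\liminf\kappa_{R_j}(\psi^j)\ge\delta(T-b).
\]
In particular, if $M=\infty$, equality is attained in~\eqref{eq:bound} for every $\psi\in\mathcal R$ and every $\kappa>0$.

Moreover, let $v_j$ be optimal for $\psi^j$, and suppose that $v_j\rightharpoonup v$ along a subsequence. Then, along that subsequence,
\begin{equation}\label{eq:young}
\limsup\Big|\int_0^TF(t,v_j(t))\,dt-\int_0^TF_\delta(t,v(t))\,dt\Big|\le\delta\sqrt{2bT}
\end{equation}
for every bounded continuous $F$ that is $1$-Lipschitz in its second variable. If $M=\infty$, then $v$ is optimal for $\psi$.
\end{prop}

\begin{proof}
Apply Proposition~\ref{prop:chirp} to an optimal field for $\psi$, and put $\psi^j=E(u_j)$. Weak convergence gives $\|\psi^j-\psi\|\to0$ and
\[
\limsup V(\psi^j)\le\limsup J(u_j)\le V(\psi)+\tfrac12\delta^2T.
\]
With the lower semicontinuity of $V$, this proves the first part. For the equality in~\eqref{eq:bound}, take $\delta=\kappa/T$.

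Let $g_j=v_j-v$. From~\eqref{eq:pyth} and $J(v)\ge V(\psi)$ we get $\limsup\|g_j\|_{L^2}^2\le\delta^2T$. From Proposition~\ref{prop:upper} we get
\[
\Gamma(g_j)\ge\delta(T-b)-C\omega(\eta)-o(1).
\]
If $b=0$, letting $\eta\to0$ shows that $\|g_j\|_{L^2}^2\to\delta^2T$. Then~\eqref{eq:pyth} gives $J(v)=V(\psi)$.

Fix $\eta$. On each cell choose an elementary perturbation $\tau_j$ of radius $\delta$ and frequency at least $\eta R_j$ such that $\int_Qg_j\bar\tau_j=\delta\gamma_Q(g_j)$. Then
\begin{equation}\label{eq:near}
\|g_j-\tau_j\|_{L^2}^2=\|g_j\|_{L^2}^2+\delta^2T-2\delta\Gamma(g_j)\le2\delta^2b+2C\delta\omega(\eta)+o(1).
\end{equation}
Let $t_Q$ be the left end of $Q$. The function
\[
t\longmapsto F(t_Q,v_Q+\tau_j(t))-F_\delta(t_Q,v_Q)
\]
has zero mean over each full turn of $\tau_j$, and a turn lasts at most $2\pi/(\eta R_j)$. So its integral over $Q$ has modulus at most $4\pi\sup|F|/(\eta R_j)$. Replacing $(t_Q,v_Q)$ by $(t,v(t))$ changes the sum of these integrals by $o(1)$, because of the Lipschitz bound and dominated convergence. Hence
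\[
\Big|\int_0^TF(t,v+\tau_j)\,dt-\int_0^TF_\delta(t,v)\,dt\Big|\le4\pi\eta T\sup|F|+o(1).
\]
Replacing $v+\tau_j$ by $v_j$ costs at most $\sqrt T\|g_j-\tau_j\|_{L^2}$. Now use~\eqref{eq:near} and let $\eta\to0$.
\end{proof}

\section{Constraints satisfied by normal and abnormal extremals}\label{Sec:Extremals}

Put $A_0=-iD^2$, $A_1=-i\cos\theta$ and $A_2=-i\sin\theta$. The Pontryagin Hamiltonian is
\[
H(\Psi,\nu,p,v)=\frac\nu2|v|^2+\operatorname{Re}\langle p,(A_0+v_1A_1+v_2A_2)\Psi\rangle.
\]
Since the $A_a$ are skew-adjoint, the equation for the momentum $p$ is again~\eqref{eq:coef}. An admissible field $u$ with trajectory $\Psi$ is an \textbf{extremal on the interval $I$} if there are a constant $\nu\le0$ and a generalized solution $p$ on $I$ such that
\begin{enumerate}
\item for almost every $t\in I$, $u(t)$ maximizes $H(\Psi(t),\nu,p(t),\cdot)$ over $U$;
\item $(\nu,p)$ is not of the form $(0,c\Psi)$ with $c\in\mathbb{R}$.
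\end{enumerate}
The extremal is \textit{normal} if $\nu<0$ and \textit{abnormal} if $\nu=0$. The pairs excluded in (ii) represent the zero covector of the unit sphere, and they satisfy (i) for every field.

Condition~\eqref{eq:growth} admits all momenta that are bounded in a Sobolev space of negative order, and far more singular ones. The series defining $H$ converges by Proposition~\ref{prop:decay}.

\begin{remark}
In the computation of~\cite[Section 5]{BM} the controls are fibre coordinates over $(t,\theta)$, and one obtains $u_1=(p^2_5q^1+p^2_6q^2)\cos\theta$, where $\Psi=q^1+iq^2$, with a similar formula for $u_2$. For fields that depend on time only, as in~\eqref{eq:mol}, stationarity holds after averaging in $\theta$. For $\nu=-1$ and $M=\infty$, condition (i) is exactly this average, with $ip=p^2_5+ip^2_6$. Our results do not concern controls that depend on $\theta$.
\end{remark}

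If $X$ is a differential operator whose coefficients are trigonometric polynomials, put $\sigma_X(t)=\operatorname{Re}\langle p(t),X\Psi(t)\rangle$. By~\eqref{eq:growth} and Proposition~\ref{prop:decay}, the terms of this series decay exponentially, uniformly on $I$. We may therefore differentiate term by term. Thus $\sigma_X$ is absolutely continuous and
\begin{equation}\label{eq:switch}
\dot\sigma_X=\sigma_{[X,A_0]}+u_1\sigma_{[X,A_1]}+u_2\sigma_{[X,A_2]}.
\end{equation}
Define the finite sets
\[
\mathcal W_1=\{A_1,A_2\},\qquad\mathcal W_{r+1}=\mathcal W_r\cup\{[X,A_a]:X\in\mathcal W_r,\ a=0,1,2\},
\]
and let $\mathcal W$ be their union.

\begin{prop}\label{prop:brackets}
Along an abnormal extremal, for every $t\in I$ there is $X\in\mathcal W$ with $\sigma_X(t)\ne0$.
\end{prop}

\begin{proof}
The complex span of $\mathcal W$ contains $e^{i\theta}$ and is stable under brackets with $D^2$ and $e^{\pm i\theta}$. For a polynomial $P$ and $m\in\mathbb{Z}$,
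\begin{align*}
[D^2,e^{i\theta}P(D)]&=e^{i\theta}(2D+1)P(D),\\
[e^{im\theta}P(D),e^{\pm i\theta}]&=e^{i(m\pm1)\theta}\big(P(D\pm1)-P(D)\big).
\end{align*}
Every polynomial is a finite difference of another one. Hence the span contains every operator $e^{im\theta}P(D)$.

Suppose that $\sigma_X(t)=0$ for all $X\in\mathcal W$. These operators are formally skew-adjoint, so $\langle p,X\Psi\rangle=\langle\Psi,Xp\rangle$ at time $t$. This identity is complex linear in $X$, and therefore
\[
\sum_nP(n)\big(\bar p_{n+m}\Psi_n-\bar\Psi_{n+m}p_n\big)=0\qquad\text{for all }P\text{ and }m.
\]
The numbers in parentheses decay exponentially in $n$. They are thus the Fourier coefficients of an analytic function whose derivatives all vanish at $0$, and so they are zero. Hence $\bar p_l\Psi_n=\bar\Psi_lp_n$ for all $l,n$. Choosing $l$ with $\Psi_l(t)\ne0$ gives $p(t)=c\Psi(t)$, and taking $n=l$ shows that $c$ is real. By Proposition~\ref{prop:unique}, $p=c\Psi$ on $I$, which contradicts (ii).
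\end{proof}

We call a field \textit{plane-filling} if the set $\{t\in I:u(t)\in O\}$ has positive measure for every interval $I\subset[0,T]$ and every nonempty open set $O\subset\mathbb{R}^2$.

\begin{prop}\label{prop:filling}
If $M=\infty$, a plane-filling field is not an extremal on any interval.
\end{prop}

\begin{proof}
A continuous function on $I\times\mathbb{R}^2$ that vanishes at $(t,u(t))$ for almost every $t$ must vanish identically. The maximum condition gives $\nu u_a+\sigma_{A_a}=0$ almost everywhere, for $a=1,2$. Hence $\nu=0$ and $\sigma_X\equiv0$ for $X\in\mathcal W_1$. If $\sigma_X\equiv0$, the same observation applied to~\eqref{eq:switch} gives $\sigma_{[X,A_a]}\equiv0$ for $a=0,1,2$. By induction $\sigma_X\equiv0$ for all $X\in\mathcal W$, contrary to Proposition~\ref{prop:brackets}.
\end{proof}

For $M<\infty$ and $L\in\mathbb{N}$, let $\mathcal C_L$ be the set of admissible fields $u$ such that
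\[
a(t)\cdot u(t)=c(t)\qquad\text{on a set of measure at least }5T/6,
\]
for some $L$-Lipschitz maps $a\colon[0,T]\to S^1\subset\mathbb{R}^2$ and $c\colon[0,T]\to[-M,M]$.

\begin{prop}\label{prop:lines}
Let $M<\infty$. Each $\mathcal C_L$ is closed in $L^2$, and every extremal on $[0,T]$ belongs to some $\mathcal C_L$.
\end{prop}

\begin{proof}
Let $u_j\in\mathcal C_L$ converge to $u$. Along a subsequence, $u_j\to u$ almost everywhere and $(a_j,c_j)\to(a,c)$ uniformly. The times at which $a_j\cdot u_j=c_j$ for infinitely many $j$ form a set of measure at least $5T/6$. So $u\in\mathcal C_L$.

Now let $u$ be an extremal. Since $u$ is bounded, all the functions $\sigma_X$ are Lipschitz. If $\nu<0$, then $u$ is the projection of $(\sigma_{A_1},\sigma_{A_2})/|\nu|$ on $U$. It is thus Lipschitz, and we take $a=(1,0)$ and $c=u_1$.

If $\nu=0$, let $Z_r$ be the set of common zeros of the $\sigma_X$ with $X\in\mathcal W_r$. By Proposition~\ref{prop:brackets}, $\bigcap_rZ_r=\emptyset$. Almost everywhere outside $Z_1$, the maximum condition gives $\sigma_{A_2}u_1-\sigma_{A_1}u_2=0$. At almost every $t\in Z_r\setminus Z_{r+1}$, the left-hand side of~\eqref{eq:switch} vanishes for all $X\in\mathcal W_r$. For one such $X$ the three coefficients on the right are not all zero, and then the last two are not both zero.

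So almost every $t$ satisfies one of countably many relations $a(t)\cdot u(t)=c(t)$, with $a,c$ Lipschitz and $a(t)\ne0$. By inner regularity there are finitely many disjoint compact sets, of total measure at least $5T/6$, on each of which a single such relation holds. Dividing by $|a|$, we obtain Lipschitz maps from their union to $S^1$ and $[-M,M]$. Extend them across the gaps along shortest arcs and segments, and as constants at both ends of $[0,T]$.
\end{proof}

\section{Examples: optimal fields for the molecule that are not extremals}\label{Sec:Example}

\begin{thm}[Fields of arbitrary amplitude]\label{thm:free}
Let $T>0$, let $U=\mathbb{R}^2$ and let $\phi$ satisfy Assumption 1. There is a dense $G_\delta$ subset $\mathcal G$ of $(\mathcal R,d)$ such that every optimal field for a target in $\mathcal G$ is plane-filling. In particular, such a field is essentially unbounded on every interval, and it is neither a normal nor an abnormal extremal on any interval.
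\end{thm}

\begin{proof}
Fix an open interval $I\subset(0,T)$ and a point $z\in\mathbb{R}^2$. Put
\[
\rho(u)=\operatorname*{ess\,inf}_{t\in I}|u(t)-z|,\qquad\rho^*(\psi)=\sup\{\rho(u):u\text{ is optimal for }\psi\}.
\]
The supremum is finite because $\rho(u)\le|z|+\|u\|_{L^2}/\sqrt{|I|}$. Passing to subsequences that converge almost everywhere shows that $\rho$ is upper semicontinuous on $L^2$. By Proposition~\ref{prop:basic}(iii), $\rho^*$ is upper semicontinuous on $(\mathcal R,d)$. So the set $\{\rho^*<\epsilon\}$ is open for every $\epsilon>0$. We prove that it is dense.

Given $\psi\in\mathcal R$ and $\delta>0$, let $\psi^j$ be as in Proposition~\ref{prop:circle}. We claim that
\begin{equation}\label{eq:descent}
\limsup\rho^*(\psi^j)\le\max\{\rho^*(\psi)-\delta,\ \delta\}.
\end{equation}
Choose a subsequence, and optimal fields $v_j$ for $\psi^j$, such that $\rho(v_j)$ tends to the left-hand side and $v_j\rightharpoonup v$. The field $v$ is optimal for $\psi$, so $|\rho(v)-\delta|$ is at most the right-hand side of~\eqref{eq:descent}. Take $r>|\rho(v)-\delta|$ and
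\[
F(t,\zeta)=\beta(t)\max\{r-|\zeta-z|,\,0\},
\]
where $\beta\colon[0,T]\to[0,1]$ is continuous and positive exactly on $I$.

On a subset of $I$ of positive measure we have $\big||v(t)-z|-\delta\big|<r$. At those times the circle of radius $\delta$ about $v(t)$ meets the open disc of radius $r$ about $z$. Therefore $\int F_\delta(t,v)\,dt>0$. By~\eqref{eq:young} with $b=0$, also $\int F(t,v_j)\,dt>0$ for large $j$, which means that $\rho(v_j)<r$. This proves~\eqref{eq:descent}.

Consequently, every $\psi\in\mathcal R$ lies within distance $\delta^2T$ of a target $\psi'$ with
\[
\rho^*(\psi')\le\max\{\rho^*(\psi)-\delta/2,\ 2\delta\}.
\]
After $\lceil2\rho^*(\psi)/\delta\rceil$ such steps we arrive at a target with $\rho^*\le2\delta$. Its distance from $\psi$ is at most $2\rho^*(\psi)\delta T+\delta^2T$. Since $\delta$ is arbitrary, $\{\rho^*<\epsilon\}$ is dense.

Let $\mathcal G$ be the intersection of these sets over all intervals $I$ with rational ends, all $z\in\mathbb{Q}^2$ and all rational $\epsilon>0$. It is a dense $G_\delta$ by Proposition~\ref{prop:basic}(iv), and all optimal fields for its elements are plane-filling. Proposition~\ref{prop:filling} completes the proof.
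\end{proof}

\begin{thm}[Fields of bounded amplitude]\label{thm:bounded}
Let $T>0$, let $U$ be the closed disc of radius $M<\infty$ and let $\phi$ satisfy Assumption 1. In the nonempty open subset
\[
\mathcal O=\{\psi\in\mathcal R:V(\psi)<M^2T/576\}
\]
of $(\mathcal R,d)$, there is a dense $G_\delta$ set of targets for which no optimal field is a normal or abnormal extremal on $[0,T]$.
\end{thm}

\begin{proof}
The set $\mathcal O$ contains $E(0)$. Let $\mathcal B_L$ be the set of targets that have an optimal field in $\mathcal C_L$. It is closed by Propositions~\ref{prop:basic}(iii) and~\ref{prop:lines}. By Proposition~\ref{prop:lines} and Baire's theorem, it is enough to show that no $\psi\in\mathcal O$ is interior to $\mathcal B_L$.

Suppose that some $\psi\in\mathcal O$ is. For small $\delta$ and large $j$, the targets $\psi^j$ of Proposition~\ref{prop:circle} then have optimal fields $v_j\in\mathcal C_L$. Along a subsequence, $v_j\rightharpoonup v$ and the corresponding maps $(a_j,c_j)$ converge uniformly to some $(a,c)$. Take
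\[
F(t,\zeta)=\min\{|a(t)\cdot\zeta-c(t)|,\ \delta\}.
\]
By the definition of $\mathcal C_L$, $\limsup\int F(t,v_j)\,dt\le\delta T/6$.

On the other hand, $|a(t)\cdot e^{i\alpha}|\ge\frac12$ for two thirds of the angles $\alpha$. For these angles,
\[
F(t,\zeta+\delta e^{i\alpha})+F(t,\zeta-\delta e^{i\alpha})\ge\delta.
\]
Hence $F_\delta\ge\delta/3$ everywhere, and~\eqref{eq:young} gives $T/6\le\sqrt{2bT}$. This is impossible, because $2bT=16TV(\psi)/M^2<T^2/36$.
\end{proof}

The residual sets in these theorems cannot be replaced by nonempty open sets. This follows from a standard penalization; see~\cite{RT} for the analogous density statement in sub-Riemannian geometry.

\begin{prop}
Let $\psi\in\mathcal R$. For $\lambda>0$, let $u^\lambda$ minimize $J(u)+\frac\lambda2\|E(u)-\psi\|^2$ over the admissible fields. Then $u^\lambda$ is a normal extremal on $[0,T]$, it is optimal for $E(u^\lambda)$, and $d(E(u^\lambda),\psi)\to0$ as $\lambda\to\infty$. If $M=\infty$ and $\psi\in\mathcal G$, then $\|u^\lambda\|_{L^\infty(I)}\to\infty$ for every interval $I$.
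\end{prop}

\begin{proof}
A minimizer exists by Proposition~\ref{prop:basic}(i), and it is optimal for its own end point. Let $p$ solve~\eqref{eq:mol} for the field $u^\lambda$ with $p(T)=\lambda(\psi-E(u^\lambda))$. By Duhamel's formula, the $L^2$ gradient of the functional at $u^\lambda$ is $u^\lambda-(\sigma_{A_1},\sigma_{A_2})$. Hence $u^\lambda$ is the projection of $(\sigma_{A_1},\sigma_{A_2})$ on $U$, which is the maximum condition with $\nu=-1$.

Comparison with an optimal field for $\psi$ gives
\[
J(u^\lambda)+\tfrac\lambda2\|E(u^\lambda)-\psi\|^2\le V(\psi).
\]
With lower semicontinuity, this proves convergence in $d$. Finally, suppose that $u^{\lambda_j}$ is bounded in $L^\infty(I)$ for some $\lambda_j\to\infty$. Proposition~\ref{prop:basic}(iii) then yields an optimal field for $\psi$ that is bounded on $I$, so $\psi\notin\mathcal G$.
\end{proof}

Thus, for a generic target and unconstrained amplitude, the penalized optimal fields keep a bounded energy while their peak amplitude diverges on every time interval.

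\section{Future work}

Our results are generic in the sense of Baire. They do not decide whether the Maximum Principle holds for a particular target, such as an excited eigenstate. For a bounded control set we have excluded extremals only on the whole interval and only at low energy. Removing these restrictions by the present method would require the analogue of the sharp constant in~\eqref{eq:bound} for oscillations that touch the boundary of $U$.

It also remains to find conditions on the target under which the multiplier equations of~\cite{BM}, averaged in the angle, are necessary for optimality. By Theorem~\ref{thm:free}, when $U=\mathbb{R}^2$ any such condition can hold only on a meagre subset of $(\mathcal R,d)$.

\end{document}
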